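# Signature Dynamics Without an Eigenbasis: Fourier Features for Integer Addition in Gated Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks that add ordinary integers develop Fourier features, but existing dynamical explanations rely on the exact symmetry of a finite group. For integer addition the relevant data operators are nilpotent and have no eigenbasis. We study the leading-order, small-initialization dynamics of a neuron in a gated two-layer network, trained with cross-entropy on the complete noiseless addition table of $\{-n,\dots,n\}$. Let $N=2n+1$. For almost every initialization, a neuron that survives weight decay converges in direction to a feature whose spectrum is concentrated at a single frequency, on the scale $1/N$. For large $N$ and frequencies away from $0$ and $\pi$, that feature is close to a sinusoid times one universal window. The proof starts from a principle valid for every signature tensor: stable neurons are approximate eigenvectors of its approximate symmetries. For Gaussian initialization and $N\to\infty$ we locate a transition. In an explicit range of weight decay, survivors typically become windowed sinusoids with widely spread frequencies. Above that range they typically learn only parity.

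## 1 Introduction

Fourier features were first understood in networks trained on modular addition (Nanda et al., 2023; Gromov, 2023). They also appear when there is no modulus. Language models represent integers by sinusoids and use them to add (Zhou et al., 2024; Kantamneni and Tegmark, 2025).

Wang et al. (2026) ask how learned structure can be predicted from the training distribution. They express the leading gradient through *probability signatures* and look for a common eigenbasis of the signature operators. This produces the Fourier basis for modular addition and the Hadamard basis for XOR. For integer addition it produces nothing. The operators are truncated shifts, which cannot be diagonalized, and the Fourier modes do not decouple. The task is also far from its modular version, since about a quarter of all sums leave the input range.

We show that frequency selection does not need an eigenbasis. Our route is

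$$\text{approximate symmetry of the data}\ +\ \text{stability of the neuron}\quad\Longrightarrow\quad\text{one frequency}.$$

We then determine the shape of the feature and the kind of feature that a random initialization selects. We work with a gated network and the complete noiseless table. Except for Corollary 1, the results concern the leading-order dynamics, in which neurons evolve independently.

The main results are the following.

- For any signature tensor, every stable feature is an approximate eigenvector of every approximate symmetry (Theorem 1).
- For integer addition, every stable feature has a single frequency, shared by both embeddings and the output weights (Theorem 2). For large $N$ and away from $0$ and $\pi$, it is close to a sinusoid times a universal window, and about $N$ distinct frequencies occur (Theorem 3).
- For Gaussian initialization and weight decay strong enough to make survival rare, we compute the survival exponent. We prove a transition from periodic features to parity (Theorem 4). Without weight decay, the same transition governs the first feature of the exact gradient flow from vanishing initialization, at width $N^{1+o(1)}$ (Corollary 1).

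## 2 Related Work

**Fourier features on finite groups.** Margin maximization (Morwani et al., 2024) and invariance (Marchetti et al., 2024) explain such features without following training. Dynamical accounts include Kunin et al. (2025), He et al. (2026a) and, for multiplicative units, Yarotsky et al. (2026). The closest theorem is due to He et al. (2026b). They prove that decoupled neurons converge to single irreducible representations of any finite group. Like them, we reduce convergence to a classification of stable critical points. Their classification uses the exact block decomposition of the group algebra, which has no counterpart here.

**Probability signatures and integer addition.** Signatures were introduced by Yao and Xu (2025). From Wang et al. (2026) we take the joint-signature vector field and the time change that turns weight decay into a deadline for blow-up. The language-model studies cited above are empirical. We know of no earlier derivation of frequency selection for integer addition from gradient dynamics.

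**Extremal problems and methods.** Our window solves an extremal problem of Garsia, Rodemich and Rumsey (1969). We need to classify all its stable critical points, not only its maxima. Sen and Virág (2013) found the same problem at the spectral edge of random Toeplitz matrices. Their picture of rare, localized Fourier peaks guides Theorem 4. The exact symmetries in Theorem 1 belong to the centroid of a bilinear map (Wilson, 2012). Testing stability against a derivative goes back to Casten and Holland (1978), and our limit arguments follow concentration-compactness (Lions, 1984).

## 3 Preliminaries

### 3.1 Settings

Let $N=2n+1\ge3$. Inputs lie in $\Omega=\{-n,\dots,n\}$ and labels in $\Omega'=\{-2n,\dots,2n\}$. The data are all pairs $(a,b)\in\Omega^2$, labeled $a+b$.

Vectors are extended by zero. We write $*$ for convolution on $\mathbb Z$, $\hat x(\xi)=\sum_a x_ae^{-ia\xi}$, $|x|$ for the Euclidean norm, and $\|x\|_{\rm u}=\sqrt N\max_i|x_i|$. The letters $c,C$ in estimates denote positive constants independent of $N$.

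**Model.** The logits are

$$\mathbf f(a,b)=W(Ue_a\odot Ve_b)=\sum_{d=1}^D u_{d,a}\,v_{d,b}\,w_d .$$

A *neuron* is a triple $\theta=(u,v,w)\in\mathbb R^\Omega\times\mathbb R^\Omega\times\mathbb R^{\Omega'}$. The loss $L$ is the mean cross-entropy.

### 3.2 Probability signatures

The joint signature is $\Phi_a=N^{-1}\sum_{b\in\Omega}e_be_{a+b}^\top$. For $a\neq0$ it is a nonzero nilpotent operator on $\mathbb R^{\Omega'}$. Let $\Pi$ subtract the mean over $\Omega'$, and put

$$E(\theta)=T(u,v,w)=N^{-1/2}\langle u*v,\Pi w\rangle,\qquad Q=\nabla E,\qquad H=\nabla^2E .$$

Up to terms of order six in the weights, $L=\log(2N-1)-N^{-3/2}\sum_dE(\theta_d)$. Initialize at scale $\varsigma$, use weight decay $\lambda\varsigma N^{-3/2}$, divide the weights by $\varsigma$, and multiply time by $\varsigma N^{-3/2}$. As $\varsigma\to0$, gradient flow converges to independent copies of the *signature dynamics*

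$$\dot\theta=Q(\theta)-\lambda\theta, \tag{1}$$

uniformly on compact time intervals before the first blow-up. The $u_a$-component of $Q$ is $\sqrt N(v^\top\Phi_aw-\bar v\bar w)$, where bars denote means. This is the field of Wang et al. (2026), now with the integer signature.

If $\theta(s)$ solves (1) with $\lambda=0$, the damped solution is $(1-\lambda s)\theta(s)$ at $s=(1-e^{-\lambda t})/\lambda$. Let $s_*$ be the undamped blow-up time. The neuron *survives* if $s_*<1/\lambda$, and it decays to zero if $s_*>1/\lambda$.

A *stable feature* of *gain* $\sigma>0$ is a triple $\theta=(u,v,w)$ of unit vectors with

$$Q(\theta)=\sigma\theta,\qquad H(\theta)\preceq\sigma\ \text{ on }\theta^\perp .$$

These definitions make sense for any real trilinear form $T$.

**Proposition 1 (Limits).** *For any nonzero $T$ and almost every initialization, $s_*<\infty$, and $\sqrt3\,\theta/|\theta|$ converges to a stable feature as $s\uparrow s_*$.*

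*Proof.* See Appendix A.1.

## 4 Theoretical Analysis

We first replace the common eigenbasis by a condition that tolerates error. The results of this section are proved in Appendices A.2–A.7.

**Theorem 1 (Stable features inherit approximate symmetries).** *Let $T$ be any trilinear form and $X_1,X_2,X_3$ symmetric matrices. Suppose that for all unit $x,y,z$, the numbers*

$$T(X_1x,y,z),\qquad T(x,X_2y,z),\qquad T(x,y,X_3z)$$

*differ pairwise by at most $\varepsilon$. Then for each stable feature of gain $\sigma$ there is $m\in\mathbb R$ with*

$$|X_1u-mu|^2+|X_2v-mv|^2+|X_3w-mw|^2\le 12\,\varepsilon^2/\sigma^2 .$$

On a finite abelian group, symmetrized translations have $\varepsilon=0$. This recovers the Fourier and Hadamard features.

### 4.1 A single frequency derived from the signatures

For integer addition, translation by $k$ has $\varepsilon=O(\sqrt{k/N})$. This is useful only if no stable feature has small gain, which we prove separately. The *spectrum* of a feature is the probability measure

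$$\nu(d\xi)=\tfrac1{3\pi}\big(|\hat u|^2+|\hat v|^2+|\hat w|^2\big)\,d\xi\quad\text{on }[0,\pi].$$

**Theorem 2 (Single frequency).** *There are absolute constants $c,C$ such that, for every odd $N\ge3$, every stable feature of integer addition has the following properties.*

1. *$v=\pm u$, the vector $u$ is even or odd, $w=\Pi(u*v)/(\sigma\sqrt N)$, and $\sigma\ge c$.*
2. *There is $\omega\in[0,\pi]$ such that $\nu\{|\xi-\omega|>K/N\}\le C/K$ for all $K\ge1$.*

By Proposition 1, this describes the limit of almost every surviving neuron, for any $\lambda\ge0$.

### 4.2 The universal window

Let $I=[-\frac12,\frac12]$ and $\tilde f(x)=\overline{f(-x)}$. Call $f$ *Hermitian* if $\tilde f=f$. A *stable window* is a Hermitian unit vector $f\in L^2(I;\mathbb C)$ such that, with $\mu=\|f*f\|^2$,

$$f*f*f=\mu f\ \text{ on }I,\qquad \|f*y\|^2\le\tfrac\mu3\|y\|^2\ \text{ for all Hermitian }y\perp f\text{ in }L^2(I).$$

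**Proposition 2 (Window).** *There is a positive, even, Lipschitz function $g$ on $I$ such that the stable windows are exactly $\pm e^{i\zeta x}g$, $\zeta\in\mathbb R$. It maximizes $\|f*\tilde f\|$ over unit vectors, and $g(\pm\frac12)=2^{-1/2}$.*

Put $\mu_*=\|g*g\|^2$, $h=g*g/\sqrt{\mu_*}$ and $\kappa=\sqrt{\mu_*/6}$. Garsia et al. (1969) computed $\mu_*\approx0.68698$, a value that the proofs do not use. An *atom* is the triple

$$G_{\omega,\alpha,\beta}=\sqrt{\tfrac2N}\Big(g(\tfrac aN)\cos(\omega a+\alpha),\ \ g(\tfrac bN)\cos(\omega b+\beta),\ \ h(\tfrac cN)\cos(\omega c+\alpha+\beta)\Big).$$

A *parity atom* is $2^{-1/2}G_{\pi,\alpha,\beta}$ with $\alpha,\beta\in\{0,\pi\}$.

**Theorem 3 (Shape of the stable features).** *For every $\varepsilon>0$ there is $K$ such that the following hold.*

1. *If the frequency in Theorem 2 satisfies $N\sin\omega\ge K$, the feature is within $\varepsilon$ of an atom in $\|\cdot\|_{\rm u}$.*
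2. *Let $\omega_k=\pi(k+\frac12)/N$, $0\le k<N$. If $N\sin\omega_k\ge K$, some stable feature is within $\varepsilon$ of $G_{\omega_k,\,k\pi/2,\,k\pi/2}$ in $\|\cdot\|_{\rm u}$.*

### 4.3 Selection by weight decay

We now follow a random neuron while it grows. We say that it *$\varepsilon$-learns* $G$ if it survives and

$$\big\|\sqrt3\,\theta(t)/|\theta(t)|-G\big\|_{\rm u}\le\varepsilon\qquad\text{whenever } N^2\le|\theta(t)|\le e^{\sqrt N}.$$

**Theorem 4 (Selection from Gaussian initialization).** *Start (1) from a standard Gaussian vector, with*

$$\lambda=\kappa\sqrt{2(1+\gamma)\log N}.$$

*Fix $\gamma\ge-1$ and $\varepsilon,\delta>0$, and let $N\to\infty$.*

1. *Each atom with $\sin\omega\ge N^{-1/4}$ is $\varepsilon$-learned with probability at least $N^{-1-\max(\gamma,0)-o(1)}$, uniformly over these atoms.*
2. *If $0<\gamma<1$, the survival probability is $N^{-\gamma+o(1)}$. Given survival, with probability $1-o(1)$ the neuron $\varepsilon$-learns an atom with $\sin\omega\ge N^{-1/4}$ and $\omega\notin J_N$. Here $J_N$ is any prescribed interval of length $N^{-\delta}$.*
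3. *If $\gamma>1$, the survival probability is $N^{-(1+\gamma)/2+o(1)}$. Given survival, with probability $1-o(1)$ the neuron $\varepsilon$-learns a parity atom.*

The transition comes from a competition between gain and multiplicity. Parity has $\sqrt2$ times the gain of a generic frequency. There are of order $N$ generic frequencies, however, and any of them can start unusually large.

## 5 Applications

### 5.1 The first feature of the exact gradient flow

**Corollary 1.** *Fix $\varepsilon>0$ and $q>0$ with $q\ne1$. Train the gated network of width $\lceil N^q\rceil$ by exact gradient flow on $L$, without weight decay. Use independent $\mathcal N(0,\varsigma^2)$ weights, with $\varsigma$ sufficiently small depending on $N$. Consider the first neuron to reach norm $\varsigma e^{\sqrt N}$, taken at that moment and rescaled to norm $\sqrt3$. With probability $1-o(1)$, it is within $\varepsilon$ in $\|\cdot\|_{\rm u}$ of an atom with $\sin\omega\ge N^{-1/4}$ if $q<1$, and of a parity atom if $q>1$.*

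### 5.2 Adding with the learned features

**Corollary 2.** *Fix $\gamma\ge-1$ and $\delta>0$. Let at least $N^{1+\max(\gamma,0)+\delta}$ independent neurons evolve as in Theorem 4, and freeze each when its norm reaches $N^2$. With probability $1-o(1)$, some $O(\log N)$ of them form a network whose unique largest logit is $a+b$ whenever $|a+b|\le(1-\delta)N$.*

*Proof.* See Appendix A.8 for both corollaries.

The finite stopping time matters. By Theorem 2, the output vector of every stable feature is even. A network built from limiting directions therefore gives equal logits to $c$ and $-c$, and cannot determine the sign of a sum. Atoms with arbitrary phases persist up to norm $e^{\sqrt N}$, but the phases lock in the limit. This differs from the abelian group setting of He et al. (2026b), where the limiting neurons themselves vote for the correct answer.

## 6 Conclusion and Discussion

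Approximate symmetry and stability are enough to select a frequency. For integer addition, the finite input range leaves two traces: a universal window and an eventual locking of phases. Weight decay decides whether the rare survivors carry many periods or only parity.

**Limitations.** We treat gated units and the complete noiseless table. For additive units, the marginal signatures of integer addition contribute further terms that we do not analyze. Equation (1) describes the coupled network only until the first blow-up. Theorem 4 does not identify the typical survivor when $\gamma\le0$ or $\gamma=1$. It gives spreading on polynomial scales, rather than a uniform law for the frequency. Corollary 2 shows that an accurate subnetwork exists, but not that training isolates it.

## A Proofs and Additional Details

### A.1 Proof of Proposition 1

The component of $\theta$ in $Z=\{\theta:H(\theta)=0\}$ is constant and does not affect the rest, so we work on $Z^\perp$. In the time $d\tau=|\theta|\,ds$, the direction $e=\theta/|\theta|$ follows the gradient ascent flow of $E$ on the sphere, and $d\log|\theta|/d\tau=3E(e)$.

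An analytic gradient flow on a compact manifold converges, by Łojasiewicz's theorem. The initial points attracted to linearly unstable fixed points of a diffeomorphism form a null set (Lee et al., 2019). Apply this to the time-one map. Almost every limit, scaled to norm $\sqrt3$, then satisfies $Q(\theta)=\sigma\theta$ and $H\preceq\sigma$ on $\theta^\perp$ for some real $\sigma$.

By homogeneity, $H\theta=2\sigma\theta$. If $\sigma\le0$, the traceless matrix $H$ is negative semidefinite and hence zero, which is excluded. So $\sigma>0$, and $\sigma|u|^2=\sigma|v|^2=\sigma|w|^2=E>0$. Finally, $|\theta|$ grows exponentially in $\tau$, so $s_*=\int d\tau/|\theta|<\infty$. ∎

### A.2 Proof of Theorem 1

Let $X=X_1\oplus X_2\oplus X_3$. The first component of $HX\theta$ is $T(\cdot,X_2v,w)+T(\cdot,v,X_3w)$. This is within $2\varepsilon$ of $2T(X_1\cdot,v,w)=2\sigma X_1u$. The other two components are treated alike, so $|(2\sigma-H)X\theta|\le\sqrt{12}\,\varepsilon$.

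The operator $2\sigma-H$ annihilates $\theta$ and is at least $\sigma$ on $\theta^\perp$. Hence $X\theta$ is within $\sqrt{12}\,\varepsilon/\sigma$ of $\mathbb R\theta$. ∎

### A.3 Proof of Theorem 2

Put $\mu=\sigma^2$, $\tilde x_a=x_{-a}$, $r_x=x*\tilde x$ and $r_{x,y}=x*\tilde y+y*\tilde x$. Define the symmetric matrix $M_y$ by

$$N\langle M_yx,x\rangle=|\Pi(x*y)|^2=\langle\Pi r_x,\Pi r_y\rangle .$$

Stationarity gives the formula for $w$, together with $M_vu=\mu u$ and $M_uv=\mu v$.

For $x\perp u$ and $y\perp v$, the vector $z=\Pi(x*v+u*y)/(\sigma\sqrt N)$ is orthogonal to $w$. Testing stability on $(x,y,z)$ gives

$$|\Pi(x*v+u*y)|^2+2\langle\Pi(u*v),x*y\rangle\le N\mu\,(|x|^2+|y|^2). \tag{2}$$

By polarization, the part of the left side that is bilinear in $(x,y)$ equals $\langle\Pi r_{u,x},\Pi r_{v,y}\rangle$.

**Matching and parity.** Taking $y=0$ in (2) gives $M_v\preceq\mu$. Hence $|\Pi r_v|^2\le\langle\Pi r_u,\Pi r_v\rangle$. The same holds with $u$ and $v$ exchanged, so $\Pi r_u=\Pi r_v$. Since $r_u(0)=r_v(0)=1$, we get $r_u=r_v$. Write $M=M_u=M_v$.

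We show that $p=\pm u$, first for $p=v$ and then for $p=\tilde u$. In both cases $r_p=r_u$, so $Mp=\mu p$. Suppose that $p=\alpha u+\beta x$ with $\beta\ne0$ and $x\perp u$ a unit vector. Then (2) is an equality at $(x,0)$, which forces

$$\langle\Pi r_{u,x},\Pi r_{v,y}\rangle=0$$

for $y\perp v$. This also holds for $y=v$, because $\langle Mu,x\rangle=0$. It therefore holds for every $y$.

If $p=v$, choose $y=u$, so that $r_{v,y}=2\alpha r_v+\beta r_{u,x}$. If $v=\pm u$ is already known, choose $y=x$. Either choice gives $\Pi r_{u,x}=0$, and then $r_{u,x}=0$ because it vanishes at $0$. Now $r_p=r_u$ gives $r_x=r_u$. Thus $\operatorname{Re}(\hat u\overline{\hat x})=0$ and $|\hat x|=|\hat u|$, so $(\hat x+i\hat u)(\hat x-i\hat u)=0$. One of these trigonometric polynomials must vanish identically, which is impossible for real nonzero $x,u$.

Changing the signs of $v$ and $w$ if necessary, assume $v=u$. Putting $y=x$ in (2) gives

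$$\langle Mx,x\rangle\le\tfrac\mu3|x|^2+\tfrac{2\mu}3\langle x,u\rangle^2\qquad\text{for every }x\text{ with the parity of }u. \tag{3}$$

**The gain.** Let $\phi=|\hat u|^2/N$. We first show that $\phi\le C\mu$. For $\frac1{4N}\le|\xi|\le\pi$, let $x$ be $(e^{ia\xi})_{a\in\Omega}$ minus its mean. Then $\hat x(\xi)=|x|^2\ge cN$, and $u*x$ has mean zero. By Cauchy–Schwarz,

$$N\mu|x|^2\ge|u*x|^2\ge|\hat u(\xi)|^2|x|^4/(2N).$$

So $\phi(\xi)\le C\mu$. Bernstein's inequality $|\phi'|\le N\sup\phi$ extends the bound to $|\xi|<\frac1{4N}$.

Next suppose $N\sin\xi\ge K$. Let $x_a$ be $\cos a\xi$ or $\sin a\xi$, whichever has the parity of $u$, and let $p_c=\cos c\xi$ on $\Omega'$. Then

$$|x|^2=\tfrac N2+O(\tfrac NK),\quad |p|^2=N+O(\tfrac NK),\quad |\hat x(0)|=O(\tfrac NK),\quad |\langle u*x,p\rangle|=|\hat u(\xi)|\,|x|^2 .$$

For large $K$ this gives $\langle Mx,x\rangle/|x|^2\ge\frac12\phi(\xi)-C\mu/K$. By (3), the same quotient is at most $\mu/3+C\mu^2$. Fixing $K$ large, we obtain $\phi(\xi)\le\frac34\mu+C\mu^2$.

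The remaining frequencies have measure $O(1/N)$, and on them $\phi|\hat u|^2\le CN\mu^2$. Therefore

$$\mu\le\frac1{2\pi}\int_{-\pi}^{\pi}\phi\,|\hat u|^2\le\tfrac34\mu+C\mu^2,$$

and $\mu\ge c$.

**Concentration.** For $1\le k\le N$, let $S_k$ be the average of the translations by $\pm k$ on $\mathbb Z$. Let $X_1=X_2$ and $X_3$ be its compressions to $\Omega$ and $\Omega'$. We have

$$\langle S_kx*y,z\rangle=\langle x*S_ky,z\rangle=\langle x*y,X_3z\rangle .$$

The vector $S_kx-X_1x$ is supported on $2k$ points, so its $\ell^1$ norm is at most $\sqrt{2k}\,|x|$. The centering term of $T$ is a rank-one form of norm at most $1$, built from constant unit vectors. Each $X_i$ moves these vectors by $O(\sqrt{k/N})$. So Theorem 1 applies with $\varepsilon=C\sqrt{k/N}$.

Stationarity gives $\|\theta\|_{\rm u}\le C$. We may therefore replace $X_i$ by $S_k$ in the conclusion, at a further cost $C\sqrt{k/N}$. By Parseval,

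$$\iint(\cos k\xi-\cos k\xi')^2\,d\nu\,d\nu\le Ck/N .$$

Average over $|k|<\ell\le N$ with weights $(\ell-|k|)/\ell^2$. The Fejér kernel is nonnegative and at most $\pi^2/(\ell t)^2$ at distance $t$ from $2\pi\mathbb Z$. So the averaged integrand is at least $1-2\pi^2/(\ell|\xi-\xi'|)^2$, and

$$(\nu\otimes\nu)\{|\xi-\xi'|\ge2\pi/\ell\}\le C\ell/N .$$

Take $\omega$ to be a median of $\nu$ and $\ell=\lceil2\pi N/K\rceil$. This proves part 2 for $4\pi\le K\le\pi N$. The other values of $K$ are trivial. ∎

### A.4 Proof of Proposition 2

**Existence.** Let $\mu_*$ be the supremum of $\|f*\tilde f\|^2=\frac1{2\pi}\int|\hat f|^4$ over unit vectors. The constant function shows that $\mu_*\ge2/3$.

For a maximizing sequence, $\sup|\hat f_j|^2\ge\mu_*-o(1)$. After modulation, a subsequence therefore has a weak limit $f\neq0$, and $\hat f_j\to\hat f$ pointwise. The lemma of Brezis and Lieb (1983) gives $\|\hat f_j\|_4^4=\|\hat f\|_4^4+\|\hat f_j-\hat f\|_4^4+o(1)$. Hence $1\le\|f\|^4+(1-\|f\|^2)^2$, so $\|f\|=1$. Thus maximizing sequences are precompact up to modulation.

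Write a maximizer as $f_1+if_2$ with $f_1,f_2$ Hermitian, so that $|\hat f|^2=\hat f_1^2+\hat f_2^2$. Equality in the $L^2$ triangle inequality makes $\hat f_1^2$ and $\hat f_2^2$ proportional. By analyticity, $f$ is a constant phase times a Hermitian function. The first and second variations show that this function is a stable window.

From now on $f$ is any stable window, and $r=f*f$.

**Regularity.** We have $\mu\hat f=k*\hat f^3$, where convolution with the sinc kernel $k$ is an orthogonal projection and $|k(\zeta)|\le C/(1+|\zeta|)$. Let $t(K)=\|\hat f\|_{L^2(|\zeta|>K)}$. Splitting $\hat f^3\in L^1$ at $|\zeta|=K$ gives

$$t(2K)\le\mu^{-1}\Big(\sup_{|\zeta|>K}\hat f^2\Big)t(K)+CK^{-1/2}.$$

The supremum tends to zero, so $t(K)\le CK^{-1/2}$. The same splitting, used pointwise, gives $|\hat f(\zeta)|\le C|\zeta|^{-1/2}$. Hence $\int\zeta^2\hat f^6<\infty$ and $f\in H^1(I)$.

The distributional derivative of $f$ on $\mathbb R$ is $Df=f'+b$, where $b=f(-\frac12)\delta_{-1/2}-f(\frac12)\delta_{1/2}$. Put $B=2|f(\frac12)|^2$. Since the two translates have disjoint supports, $\|b*y\|^2=B\|y\|^2$ for $y\in L^2(I)$.

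**A boundary identity.** We have $xr'=2(xDf)*f+r$. Pair this with $r$ and use $r*f=\mu f$ on $I$:

$$-\tfrac\mu2=2\mu\Big(\operatorname{Re}\int_I xf'\bar f-\tfrac B2\Big)+\mu=2\mu\Big(-\tfrac B4-\tfrac12\Big)+\mu .$$

Thus $B=1$.

**A derivative bound.** Modulate $f$ so that $f'\perp f$. Put $p=\mu\|f'\|^2$ and $q=\|f*f'\|^2$. The function $if'$ is Hermitian, so $3q\le p$.

Since $r'=f*f'+f*b$, we have $\|r'\|\le1+\sqrt q$. Since $\mu f'=r'*f$ on $I$,

$$3q\le p=\langle r',f*f'\rangle\le\sqrt q\,(1+\sqrt q).$$

So $q\le\frac14$, $p\le\frac34$ and $\|r'\|\le\frac32$.

Let $\Lambda=(1-|x|)_+$. From $r(0)=1$ and $r(\pm1)=0$ we get $\|r'-\Lambda'\|^2=\|r'\|^2-2\le\frac14$. Integrate by parts on each half of $[-1,1]$, and use $\int_0^1(y^2/2-1/6)^2dy=1/45$. This gives

$$\mu\ge\|f*1_I\|^2=\tfrac23+\int(r-\Lambda)\Lambda\ \ge\ \tfrac23-\tfrac12\sqrt{\tfrac2{45}}>0.56 .$$

Consequently $\|f'\|<1.16$.

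**Positivity.** The function $|f|$ is even, has maximum at least $1$, and varies by at most $\frac12\|f'\|<0.58$. So $|f|>0.42$, and $f=|f|e^{i\vartheta}$ with $\int_I|\vartheta'|<1.16/0.42<\pi$.

For points of $I$ with $x_1+x_2=x_3+x_4$, put $\Theta=\vartheta(x_1)+\vartheta(x_2)-\vartheta(x_3)-\vartheta(x_4)$. This is a difference of increments over two non-overlapping intervals, so $|\Theta|<\pi$. Pair $f*f*\tilde f=\mu f$ with $\vartheta f$, take imaginary parts, and symmetrize:

$$\int_{x_1+x_2=x_3+x_4}\Theta\sin\Theta\,\prod_j|f(x_j)|=0 .$$

Hence $\Theta\equiv0$ and $\vartheta$ is affine. The conditions $f'\perp f$ and $\tilde f=f$ now give $f=\pm|f|$.

**Uniqueness.** Suppose $f>0$. Let $y$ be real, even and of mean zero. Its primitive $Y$ vanishes at $0$ and $\pm\frac12$, so $\|Y\|\le\|y\|/2\pi$. Thus

$$\|f*y\|^2=\|Df*Y\|^2\le(2.16/2\pi)^2\|y\|^2\le\tfrac\mu4\|y\|^2 .$$

By the min–max principle, the same bound holds for every real even $y\perp f$.

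Let $f_1,f_2$ be positive stable windows at angle $\alpha$, and put $m=\mu_1+\mu_2$. The last bound yields

$$\|r_1-r_2\|^2=m-2\|f_1*f_2\|^2\ge\tfrac34m\sin^2\alpha,$$

$$\|r_1-r_2\|^2\le2\sum_j\|f_j*(f_1-f_2)\|^2\le2m\big[(1-\cos\alpha)^2+\tfrac14\sin^2\alpha\big].$$

So $\alpha=0$ or $\cos\alpha\le7/9$. By Poincaré's inequality for even functions, each $f_j$ is within $1.16/2\pi<0.19$ of a positive constant. This gives $\cos\alpha>0.9$, so $f_1=f_2=:g$.

Finally, $r'=Dg*g$ and $\mu_*g'=r'*g$ are bounded, so $g$ and $h$ are Lipschitz. ∎

### A.5 Local limits in frequency

Let $\|\theta\|_\star=N^{-1/2}\sup_\xi|\hat\theta(\xi)|$. Parseval, Cauchy–Schwarz and the $L^1$ bound on the Dirichlet kernel give

$$N^{-1/2}|\theta|\le\|\theta\|_\star\le\sqrt2|\theta|,\qquad \|H(\theta)\|\le C\|\theta\|_\star,\qquad \|Q(\theta)\|_\star\le C\log N\,\|\theta\|_\star^2, \tag{4}$$

$$\|Q(\theta)-Q(\theta')\|_{\rm u}\le C(|\theta|+|\theta'|)\,|\theta-\theta'|. \tag{5}$$

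We also use $H(\theta)\psi=H(\psi)\theta$ and $Q(\theta)=\frac12H(\theta)\theta$.

A *frame* $F$ is a sequence $\omega_N\in[0,\pi]$, along some $N\to\infty$, of one of the three types below. A *profile* is $\Psi=(f_1,f_2,f_3)\in L^2(I)^2\times L^2(2I)$, with the real inner product. Write $f_a$ for the average of $f$ over $[\frac{a-1/2}N,\frac{a+1/2}N]$. The map $\mathcal J$ acts on each component.

| Frame | Profiles | $(\mathcal Jf)_a$ | $E_F(\Psi)$ |
|---|---|---|---|
| interior: $N\sin\omega_N\to\infty$ | complex | $\sqrt{2/N}\operatorname{Re}(e^{i\omega_Na}f_a)$ | $2^{-1/2}\operatorname{Re}\langle f_1*f_2,f_3\rangle$ |
| $\omega_N=\pi$ | real | $N^{-1/2}(-1)^af_a$ | $\langle f_1*f_2,f_3\rangle$ |
| $\omega_N=0$ | real | $N^{-1/2}f_a$ | $\langle f_1*f_2,f_3-\frac12\int f_3\rangle$ |

A sequence $\rho_N$ *vanishes* in $F$ if $N^{-1/2}\hat\rho_N(\omega_N+\zeta/N)\to0$ locally uniformly in $\zeta$.

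**Lemma 1.** *In any frame the following hold for all profiles $\Psi,\Phi$.*

1. *$\langle\mathcal J\Psi,\mathcal J\Phi\rangle\to\langle\Psi,\Phi\rangle$ and $|Q(\mathcal J\Psi)-\mathcal J\nabla E_F(\Psi)|\to0$.*
2. *If $|\psi_N|$ is bounded and $\mathcal J^*\psi_N\rightharpoonup\Psi$, then $\psi_N-\mathcal J\Psi$ vanishes in $F$. We call $\Psi$ the profile of $\psi_N$.*
3. *If $\rho_N$ vanishes in $F$ and $\|\rho_N\|_\star$ is bounded, then $|H(\rho_N)\mathcal J\Phi|\to0$.*

*Proof.* The maps $\mathcal J$ are uniformly bounded. By (4), it suffices to prove parts 1 and 3 for Lipschitz profiles.

In part 1, expand the products of real parts. The non-oscillating terms are Riemann sums. Summation by parts bounds the oscillating terms, including the centering terms, by $O(1/(N\sin\omega_N))$ in an interior frame and by $O(1/N)$ at $\pi$. For $Q$, these bounds hold in $\|\cdot\|_{\rm u}$.

In part 2, the remainder is asymptotically orthogonal to each $\mathcal J\Phi$. Trigonometric $\Phi$ give pointwise vanishing, and Bernstein's inequality makes it locally uniform.

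In part 3, summation by parts gives $|\widehat{\mathcal J\Phi}(\xi)|\le C\sqrt N/(1+N|\xi-\omega_N|)$ on $[0,\pi]$. The convolution terms tend to zero by Parseval and dominated convergence. The centering terms are at most $CN^{-1}|\hat\rho_N(0)|\,|\widehat{\mathcal J\Phi}(0)|$, which also tends to zero. ∎

Let $\kappa_F=\sup_{|\Psi|=1}3E_F(\Psi)$, and put

$$\Psi_{\zeta,\alpha,\beta}=3^{-1/2}e^{i\zeta x}\big(e^{i\alpha}g,\ e^{i\beta}g,\ e^{i(\alpha+\beta)}h\big).$$

**Lemma 2.** *We have $\kappa_F=\kappa$ in an interior frame, $\kappa_F=\sqrt2\kappa$ at $\pi$, and $\kappa_F<\sqrt2\kappa$ at $0$. In an interior frame, maximizing sequences approach the family $\{\Psi_{\zeta,\alpha,\beta}\}$. At $\pi$, they approach its four real members. In both cases, at a maximizer $\Psi$ we have $\nabla^2E_F\preceq\kappa_F-c$ on the orthogonal complement of $\Psi$ and of the tangent space to the set of maximizers.*

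*Proof.* For unit $f_1,f_2$ we have $\|f_1*f_2\|^2=\frac1{2\pi}\int|\hat f_1|^2|\hat f_2|^2\le\mu_*$. Near-equality forces each $f_j$ to be nearly extremal in A.4, and $|\hat f_1|^2-|\hat f_2|^2\to0$ in $L^2$. So the two functions approach modulations of $g$ with a common $\zeta$. A real sequence can approach only the real members of the family. At $0$ we may take $f_3$ to have mean zero, which keeps it away from the multiples of $h$. This gives the strict inequality.

The Hessian is compact. It therefore suffices to show that, in the complex case, its $\kappa$-eigenspace at $\Psi_{0,0,0}$ has dimension at most three. The span of $(g,0,0)$, $(0,g,0)$ and $(0,0,h)$ is invariant, with eigenvalues $2\kappa,-\kappa,-\kappa$. So a $\kappa$-eigenvector $(x,y,z)$ is orthogonal to this span. It is determined by $(x,y)$ and gives equality in the continuum form of (2).

Write $x=x_1+ix_2$ and $y=y_1+iy_2$ with Hermitian parts, so that $x_1,y_1\perp g$. With $M[x]=\|g*x\|^2$, the equality reads

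$$\tfrac32M[x_1+y_1]-\tfrac12M[x_1-y_1]+M[x_2]+M[y_2]=\mu_*(\|x\|^2+\|y\|^2).$$

Stability of $g$ forces $x_2,y_2\in\mathbb Rg$ and $x_1=y_1\in\ker(M-\mu_*/3)$. The positive operator $M$ has trace $1$, while $\mu_*+2\mu_*/3>1$. So this kernel has dimension at most one.

The eigenspace is thus spanned by the three tangent vectors. They are purely imaginary, which also settles the real case. ∎

A *unit atom* is $G/|G|$ for an atom or parity atom $G$.

**Lemma 3.** *Let $A$ be a unit atom of frequency $\omega_N$ in an interior frame, and put $\eta=1/(N\sin\omega_N)$. Let $\mathcal A$ be the family of unit atoms with frequency within $1/N$ of $\omega_N$. Alternatively, let $A$ be a unit parity atom, $\eta=1/N$ and $\mathcal A=\{A\}$.*

*Then $\|Q(A')-\kappa_FA'\|_{\rm u}\le C\eta$ on $\mathcal A$. There is $\varepsilon_0>0$ such that, for large $N$, the following holds. If $e$ is a unit vector within $\varepsilon_0$ of $A$, if $A'$ is a nearest point of $\mathcal A$, and if $z=e-A'$, then*

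$$\langle(H(A')-\kappa_F)z,z\rangle\le-c|z|^2 .$$

*Proof.* The first bound is the computation in Lemma 1, applied to the Lipschitz profiles $\Psi_{0,\alpha,\beta}$.

For small $\varepsilon_0$, the nearest point is not on the boundary of $\mathcal A$. So $z$ is orthogonal to $\partial_\alpha A'$, $\partial_\beta A'$ and $N^{-1}\partial_\omega A'$. Its component along $A'$ is $-|z|^2/2$, which can be absorbed in $c$.

Now let $z_N$ be unit vectors orthogonal to $A'$ and these tangent vectors. Pass to a subsequence along which $A'=\mathcal J\Psi+o(1)$ and $z_N$ has a profile $Z$. By Lemma 1, $Z$ inherits the orthogonality relations, and $\langle H(A')z_N,z_N\rangle\to\langle\nabla^2E_F(\Psi)Z,Z\rangle$. Lemma 2 bounds the limit by $\kappa_F-c$. The parity case is the same, without tangent vectors. ∎

### A.6 Proof of Theorem 3

It suffices to prove each statement along a subsequence of an arbitrary interior frame.

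**Part 1.** Assume $v=u$, and pass to a subsequence along which $u$ has a fixed parity and a profile. The remainder in Lemma 1 vanishes in the frame. By Theorem 2, its spectrum is also tight there, so it tends to zero in norm. Hence $u=\mathcal J(\iota f)+o(1)$, where $f$ is a Hermitian unit vector and $\iota$ is $1$ or $i$ according to the parity.

By Lemma 1,

$$\langle M\mathcal J(\iota x),\mathcal J(\iota y)\rangle\to\tfrac12\operatorname{Re}\langle f*x,f*y\rangle .$$

For Hermitian $x$, the vector $\mathcal J(\iota x)$ has the parity of $u$. So the limits of $Mu=\mu u$ and (3) show that $f$ is a stable window. Proposition 2 gives $|\theta-G|\to0$ for some atoms $G$. The equation $\sigma\theta=Q(\theta)$, together with (5) and Lemma 3, upgrades this to $\|\cdot\|_{\rm u}$.

**Part 2.** Let $|\omega-\omega_k|\le1/N$, and put

$$\chi=\frac{\sin N\omega}{N\sin\omega}\,(\cos2\alpha+\cos2\beta).$$

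Expand $E(G)$ and $|G|^2$, using

$$4\cos X\cos Y\cos(X+Y)=1+\cos2X+\cos2Y+\cos2(X+Y).$$

The non-oscillating sums do not depend on $(\omega,\alpha,\beta)$. Each oscillating sum has an amplitude that tends uniformly to a multiple of $g^2$ or $h^2$, with difference quotients converging in $L^1$. Summation by parts and the Riemann–Lebesgue lemma leave only boundary terms, up to $o(\eta)$. The centering term is $O(\eta^3)$. Since $g(\frac12)^2=\frac12$ and $h(1)=0$,

$$E(G)=t_N+\tfrac12\sqrt{\mu_*/2}\,\chi+o(\eta),\qquad |G|^2=m_N+\tfrac12\chi+o(\eta),$$

where $t_N\to\sqrt{\mu_*/2}$ and $m_N\to3$. Therefore

$$E(G/|G|)=E_N+\tfrac\kappa{12}\chi+o(\eta),$$

with $E_N$ independent of the parameters.

Up to $o(1)$, the function $\chi/\eta$ has an isolated maximum at the unit atom $A$ with parameters $(\omega_k,k\pi/2,k\pi/2)$. Let $e$ maximize $E$ on the closed spherical cap of radius $\varepsilon_0$ about $A$. By Lemma 3,

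$$E(A)\le E(e)\le E(A')+C\eta|z|-c|z|^2 .$$

So $|z|\to0$ and $E(A')\ge E(A)-C\eta^2$. For small $\varepsilon_0$, this forces $|A'-A|\to0$. Thus $e$ is an interior local maximum, and $\sqrt3e$ is a stable feature. Uniform closeness follows as in part 1. ∎

### A.7 Proof of Theorem 4

Divide $\theta$ and $\lambda$ by $\sqrt{2\log N}$. Then $\theta_0\sim\mathcal N(0,I/(2\log N))$ and $\lambda=\kappa\sqrt{1+\gamma}$. Until Step 6, all trajectories are undamped.

If $\mathbb P(\mathcal C)\ge\frac12$, Gaussian isoperimetry and the Neyman–Pearson lemma give, for $y>0$ and bounded $|\psi|$,

$$\mathbb P\{\operatorname{dist}(\theta_0,\mathcal C)\ge y\}\le N^{-y^2},\qquad \mathbb P(\mathcal C+\psi)\ge N^{-|\psi|^2-o(1)}. \tag{6}$$

**Step 1: calm backgrounds.** Let $\mathcal B(t,K)$ be the set of initial points with $\|\theta(s)\|_\star\le K$ on $[0,t]$. Let $\mathcal C_\omega(t,K)$ be its closed subset on which

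$$N^{-1/2}|\hat\theta(s,\xi)|\le(\log N)^{-1/4}\qquad\text{for }s\le t,\ \ |\xi-\omega|\le(\log N)/N .$$

For fixed $K$, we claim that $\mathbb P(\mathcal B\setminus\mathcal C_\omega)\to0$ uniformly in $\omega$ and $t\le1/\kappa$.

The difference $\psi=\theta-\theta'$ of two solutions obeys

$$\dot\psi=\tfrac12H(\theta+\theta')\psi=Q(\psi)+H(\theta')\psi . \tag{7}$$

By (4) and Gronwall's inequality, each real coordinate of $N^{-1/2}\hat\theta(s,\xi)$ is a $C$-Lipschitz function of $\theta_0\in\mathcal B$. It is odd under a sign change of two of $u,v,w$. That change preserves the flow, the set $\mathcal B$ and the Gaussian law. Extend the function to the whole space with the same Lipschitz constant and antisymmetrize it, so that its mean is zero.

By Gaussian concentration, its absolute value exceeds $\frac14(\log N)^{-1/4}$ with probability at most $2e^{-c\sqrt{\log N}}$. By (4) and Bernstein's inequality, it suffices to check $O(\log^4N)$ pairs $(s,\xi)$. This proves the claim.

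**Step 2: local growth.** Put $d_\omega=\operatorname{dist}(\theta_0,\mathcal C_\omega(t,K))$. For $p>0$, let $\mathcal X(p)$ be the event that

$$\max(d_0^2,d_\pi^2)>p,\qquad\text{or}\qquad d_\omega^2>1+p\ \text{ at some grid point }\omega=\pi j/N\in[0,\pi].$$

If $\mathbb P(\mathcal B(t,K))\ge\frac34$, then (6) gives $\mathbb P(\mathcal X(p))\le4N^{-p}$ for large $N$. Put $y_F=\sqrt{1+p}$ in an interior frame and $y_F=\sqrt p$ in the other two.

Consider a sequence of initial points outside $\mathcal X(p+o(1))$. Suppose that $\|\theta\|_\star$ is uniformly bounded on $[0,s_N]$, where $s_N\le t$, and that $\|\theta(s_N)\|_\star\ge K_1$. Along a subsequence, $s_N\to s_\infty$, and the frequency attaining this norm is within $O(1/N)$ of a frame $F$ of grid points $\omega_N$.

Let $\theta'_0$ be a nearest point of $\mathcal C_{\omega_N}$. By (7), $\psi$ is bounded in Euclidean norm and uniformly Lipschitz in time. By Arzelà–Ascoli in the weak topology, a further subsequence has profiles $\Psi(s)$. Test (7) against $\mathcal J\Phi$ and apply Lemma 1. This gives $\dot\Psi=\nabla E_F(\Psi)$.

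We have $|\Psi(0)|\le y_F$. Also $|\Psi(s_\infty)|\ge K_1/\sqrt2$, because $\theta'$ and $\psi-\mathcal J\Psi$ vanish in $F$. Hence

$$\frac1{y_F}-\frac{\sqrt2}{K_1}\le\frac1{|\Psi(0)|}-\frac1{|\Psi(s_\infty)|}=\int_0^{s_\infty}3E_F\Big(\frac{\Psi}{|\Psi|}\Big)ds\le\kappa_Fs_\infty . \tag{8}$$

**Step 3: typical trajectories.** Fix $s^+<1/\kappa$. We show that $\mathbb P(\mathcal B(s^+,K_0))\to1$ for some $K_0$.

Choose $p>0$ so small that $\kappa_Fy_Fs^+<1$ for all three frame types. Choose $K_0$ so large that (8) is impossible with $K_1=K_0$ and $s_\infty\le s^+$. By Bernstein's inequality and a union bound, we may also assume $\mathbb P(\mathcal B(0,K_0))\to1$.

By Step 2, for large $N$ and uniformly in $t\le s^+$,

$$\mathcal B(t,2K_0)\setminus\mathcal X(p)\subset\mathcal B(t,K_0),$$

where $\mathcal X$ is built from $(t,2K_0)$. By (4), $\mathcal B(t,K_0)\subset\mathcal B(t+c/\log N,2K_0)$. Alternating these inclusions reaches $s^+$ with a total loss of probability $O(N^{-p}\log N)$.

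From now on, $\mathcal C_\omega=\mathcal C_\omega(s^+,K_0)$.

**Step 4: a planted atom is learned.** Let $A$ be a unit atom with $\sin\omega_N\ge N^{-1/4}$, or a unit parity atom. Fix $y$ with $s_y:=1/(\kappa_Fy)<s^+$. Suppose that

$$\theta_0=\theta_0'+yA+o(1),\qquad \theta_0'\in\mathcal C_\omega,\qquad |\omega-\omega_N|\le\sqrt{\log N}/N. \tag{9}$$

We claim that $s_*\to s_y$, and that $\|\theta/|\theta|-A\|_{\rm u}\to0$ uniformly while $N^{3/2}\le|\theta|\le e^{2\sqrt N}$.

By Lemmas 1 and 3, $A/(\kappa_F(s_y-s))$ solves (7) up to $o(1)$ on compact subintervals of $[0,s_y)$. By Gronwall's inequality, there are times $s_1\to s_y$ at which $|\psi|\to\infty$ slowly and $e:=\psi/|\psi|=A+o(1)$.

Continue from $s_1$ in the time $d\tau=|\psi|\,ds$. Stop when $|e-A|=\varepsilon_0$, or $s=s^+$, or $\tau=N^{2/3}$. With $A'$ and $z$ as in Lemma 3, equation (7) gives

$$\frac{de}{d\tau}=(H(A')-\kappa_F)z+O\big(|z|^2+N^{-3/4}+|\psi|^{-1}\big),\qquad \frac{d\log|\psi|}{d\tau}\ge\frac\kappa2 .$$

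Thus $s-s_1=\int d\tau/|\psi|=o(1)$. Since $|z|=\operatorname{dist}(e,\mathcal A)$, Lemma 3 gives, for small $\varepsilon_0$ and almost every $\tau$,

$$\frac{d|z|}{d\tau}\le-c|z|+C\big(N^{-3/4}+|\psi|^{-1}\big).$$

So $\int|z|\,d\tau=o(1)$, and the path of $e$ has length $o(1)$. The stop therefore occurs at $\tau=N^{2/3}$, when $|\psi|\gg e^{2\sqrt N}$.

Since $|\theta'|\le K_0\sqrt N$, we have $\theta/|\theta|=A+o(1)$ from $|\theta|=N^{3/4}$ until this stop. Afterwards $E(\theta/|\theta|)$ keeps increasing, so blow-up follows within time $o(1)$.

Finally, (5) and Lemma 3 give $d\theta/d|\theta|=A+o(1)$ in $\|\cdot\|_{\rm u}$ on the same range. Integrating from $|\theta|=N^{3/4}$, where $\|\theta\|_{\rm u}\le N^{5/4}$, proves the claim.

**Step 5: a fast neuron contains a planted atom.** Let $\gamma>0$, $\gamma\ne1$, and put

$$q=\min\Big(\gamma,\frac{1+\gamma}2\Big),\qquad \bar s=\frac1{\kappa\sqrt{1+\gamma}} .$$

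Choose $s^+>\bar s$ and any sequences $\bar s_N\to\bar s$ and $\eta_N\to0$. Call $\theta_0$ *fast* if $|\theta|$ reaches $N$ by time $\bar s_N$.

With $p=q$, we have $\kappa_Fy_F\bar s\le1$ in every frame. Equality holds only in interior frames if $\gamma<1$, and only at $\pi$ if $\gamma>1$.

Take a sequence of fast points outside $\mathcal X(q+\eta_N)$. Apply Step 2 at the first time that $\|\theta\|_\star=K_1$, for a large fixed $K_1$. Inequality (8) excludes the frames where equality fails. In the remaining frame it gives

$$|\Psi(0)|=y_F-O(1/K_1),\qquad s_\infty=\bar s-O(1/K_1),\qquad \int_0^{s_\infty}\Big[\kappa_F-3E_F\Big(\frac\Psi{|\Psi|}\Big)\Big]ds\le\frac{\sqrt2}{K_1}.$$

On $[0,\bar s/2]$ we have $|\Psi|\le2y_F$. The nonnegative integrand is therefore Lipschitz there, uniformly in $K_1$, and its initial value is $O(K_1^{-1/2})$. By Lemma 2, $\Psi(0)$ is arbitrarily close to $y_F$ times a maximizer when $K_1$ is large. Moreover,

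$$\limsup|\psi(0)-\mathcal J\Psi(0)|^2\le y_F^2-|\Psi(0)|^2=O(1/K_1).$$

The sequence and $K_1$ were arbitrary. So every fast point outside $\mathcal X(q+\eta_N)$ has the form (9), with a uniform $o(1)$, with $y=y_F$, and with a grid point $\omega$ satisfying $d_\omega\ge y_F-o(1)$. By (6), fast points have total probability at most $N^{-q+o(1)}$.

If $\gamma<1$, we must still control the frequency. There are $O(N^{1-\min(\delta,1/4)})$ grid points within $N^{-1/2}$ of $J_N\cup\{\sin\omega\le N^{-1/4}\}$. By (6), the probability that one of them has $d_\omega\ge y_F-o(1)$ is at most $N^{-q-c}$.

In both cases, Step 4 therefore applies to all fast points outside an event of probability $O(N^{-q-\eta_N})$.

**Step 6: conclusion.** For part 1, take $\gamma'>\max(\gamma,0)$ and $y=\sqrt{1+\gamma'}$, and choose $s^+\in(s_y,1/\kappa)$. By Step 4, every point of $\mathcal C_\omega+yA$ survives with $1-\lambda s_*\ge c$ and $\varepsilon$-learns the given atom. Apply (6) and let $\gamma'$ decrease.

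For small $\varepsilon$, these events are disjoint for atoms whose frequencies are $C/N$ apart. So survival has probability at least $N^{-\gamma-o(1)}$ when $\gamma>0$. Planting a parity atom with $y^2=(1+\gamma')/2$ gives the lower bound $N^{-(1+\gamma)/2-o(1)}$. Together with Step 5, this proves both survival exponents.

Now take $\bar s_N=\bar s$. Let $\eta_N\to0$ so slowly that the exceptional event of Step 5 is negligible compared with survival.

It remains to restore the damping factor $1-\lambda s$. The time $s_*$ is homogeneous of degree $-1$ in $\theta_0$. The variable $\log|\theta_0|$ is independent of the direction and has density $O(\sqrt N)$. Thus

$$\mathbb P\{1-N^{-q-2}\le\lambda s_*\le1\}=O(N^{-q-1}).$$

For every other survivor, the range of norms in the definition of $\varepsilon$-learning lies inside the range covered by Step 4. This proves parts 2 and 3. ∎

### A.8 Proofs of the corollaries

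**Corollary 1.** Choose $\gamma$ with $\min(\gamma,\frac{1+\gamma}2)=q$. Apply the survival exponents with slightly smaller values of $\gamma$. This gives $\bar s_N\to\bar s$ such that, with probability $1-o(1)$, some neuron blows up by time $\bar s_N$.

Take $\eta_N=(\log N)^{-1/2}$ in Step 5. By a union bound, Step 4 applies to every fast neuron with probability $1-o(1)$. In particular, it applies to the first neuron that reaches the stated norm, and that norm is crossed at positive speed. At fixed $N$, the convergence in Section 3.2 transfers the conclusion to the exact flow as $\varsigma\to0$. ∎

**Corollary 2.** Let $(u,v,w)=G_{\omega,\alpha,\beta}$ with $(\omega,\alpha,\beta)$ uniform on $[0,\pi]\times[0,2\pi]^2$. Then

$$\mathbb E\big[N^{3/2}u_av_bw_c\big]=2^{-1/2}g(\tfrac aN)\,g(\tfrac bN)\,h(\tfrac cN)\,\mathbf 1\{c=a+b\}.$$

On the stated pairs, the value at $c=a+b$ is at least some $m_\delta>0$. The variables are bounded. By Hoeffding's inequality and a union bound, there are $O(\log N)$ atoms, all with $\sin\omega\ge N^{-1/4}$, whose average is within $m_\delta/5$ of this expectation at every $(a,b,c)$.

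Split the neurons into nearly equal groups, one for each of these atoms. By Theorem 4(1), with probability $1-o(1)$ every group contains a neuron that $\varepsilon$-learns its atom. For small $\varepsilon$, replacing the atoms by these neurons, rescaled by their common norm, changes the average by at most $m_\delta/5$. The correct logit remains strictly the largest. ∎
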